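# Filter Order and the Probability of Stabilization for Higher-Order Replicator Dynamics in Gaussian Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payoff-based higher-order replicator dynamics (RD) feed payoffs to the softmax through $1/s+g(s)$, where the scalar filter $g$ is stable and strictly proper. Abdelraouf, Gupta and Shamma showed that no such filter stabilizes an interior Nash equilibrium at which linearized RD has a positive real eigenvalue. We determine how often local stabilization remains possible in a Gaussian ensemble of matrix games with a prescribed interior equilibrium and a large odd number $n$ of strategies. First, we prove a deterministic obstruction: nonreal eigenvalues spread along the positive axis force the filter order to be large. Second, some filter stabilizes the random game with probability $\exp(-(\zeta(3/2)/\sqrt{8\pi}+o(1))\sqrt n)$. Finally, some filter of order at most $m$ stabilizes it with probability $\exp(-\Theta(n^2/m^3+\sqrt n))$, uniformly in $m\ge1$. This rate is attained by one explicit strictly passive filter that depends only on $n$ and $m$.

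## I. Introduction

Learning in a population game is a feedback loop between a payoff map and a learning rule [1]. Auxiliary states in the rule can stabilize equilibria that repel first-order dynamics [2], [3]. In payoff-based higher-order RD, these states belong to a linear filter $g$ that acts on every strategy's payoff in parallel with an integrator. Strictly passive filters give local convergence in contractive games [4].

Abdelraouf, Gupta and Shamma [5, Theorem 2] found a limit to this mechanism. If linearized RD has a positive real eigenvalue at an interior equilibrium, then every stable strictly proper filter fails. Their theorem raises two quantitative questions. How much of the space of games does it exclude? And how much more is excluded when the filter has only $m$ states?

We answer both questions for Gaussian games with a prescribed interior equilibrium (Definition 2) and $n$ odd. When the equilibrium is uniform, these are the games whose payoff matrix has i.i.d. Gaussian entries with the row means subtracted. There are three results.

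1. In any game, if $K$ discs in a row beside the positive axis each contain an eigenvalue, then a stabilizing filter has order $\Omega(K)$. The bound covers filters with complex poles and nonminimum-phase zeros (Section III).
2. With unrestricted order, the probability of stabilization is $\exp(-(\gamma+o(1))\sqrt n)$, where $\gamma=\zeta(3/2)/\sqrt{8\pi}\approx0.521$ (Section IV).
3. With order at most $m$, it is $\exp(-\Theta(n^2/m^3+\sqrt n))$. The obstruction of [5] therefore gives the correct order of the exponent exactly when $m=\Omega(\sqrt n)$. Moreover, all but a vanishing fraction of the stabilizable games need order $\Omega(\sqrt n)$ (Section V).

The stability of random systems has been studied since May [6]; see [7] for recent work on RD in random games. For RD without a filter, the $n^2$ scale is that of the large deviations in [8]. The result closest to our second one is by Kanzieper et al. [9], who obtained the rate $2\gamma$ for a Gaussian matrix to have no real eigenvalue at all. We use their trace expansion. Gap asymptotics for the limiting point process [10], [11] suggest the value $\gamma$ for a half-line, and we prove the finite-matrix statement that we need.

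Three other ingredients have earlier sources. Omitted-value theorems are a standard tool in simultaneous stabilization [12]. Geometrically spaced poles are used to approximate fractional operators [13]. The fourth-power cost of one empty disc is classical for complex Gaussian matrices [14]. We know of no earlier result relating filter order to the probability of stabilization.

**Notation:** $\Delta_n$ is the simplex, $\sigma$ is the softmax, and $d=n-1$. The columns of $N\in\mathbb R^{n\times d}$ are an orthonormal basis of $\mathbf 1_n^\perp$. Points of the spectral plane are written $w=u+\mathrm iv$. The singular values of a matrix are $s_1\ge s_2\ge\cdots$, and $\|\cdot\|_*$ is their sum. The unitary Fourier transform of $f$ is $\hat f$, and $Z$ is a standard normal variable. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. Preliminaries

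*a) Higher-order RD:* For a continuously differentiable game $\mathcal G:\Delta_n\to\mathbb R^n$, the dynamics of [5] are
$$z=G(s)I_n\,p,\qquad x=\sigma(z),\qquad p=\mathcal G(x),\qquad G(s)=\frac1s+g(s).$$

**Assumption 1.** The filter is $g=\nu/\delta$, where $\nu,\delta$ are coprime real polynomials, $\delta$ is monic and Hurwitz, and $\deg\nu<\deg\delta$. It is realized minimally, and its *order* is $\deg\delta$.

All filters below satisfy Assumption 1. At an interior Nash equilibrium $x^*$, put
$$Q^*=\operatorname{diag}(x^*)-x^*x^{*\top},\qquad J=(N^\top Q^*N)\,(N^\top\nabla\mathcal G(x^*)N).$$
Triangularizing $J$ in the reduced linearization of [5] gives the characteristic polynomial
$$\prod_{\lambda\in\operatorname{spec}J}\big(s\delta(s)-\lambda(\delta(s)+s\nu(s))\big).\tag{1}$$

**Definition 1.** A filter *stabilizes* $x^*$ if (1) is Hurwitz. The *stiffness* $\kappa$ of the closed loop is then the ratio of the largest to the smallest modulus of the roots of (1).

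Let $\phi=1/G=s\delta/(\delta+s\nu)$. This fraction is in lowest terms, so
$$g\text{ stabilizes }x^*\iff\phi\text{ takes no value in }\operatorname{spec}J\text{ on }\{\operatorname{Re}s\ge0\}.\tag{2}$$
We have $\phi(0)=0$, $\phi'(0)=1$ and $\phi(\infty)=\infty$, and $\phi$ has no positive zero. Hence $\phi$ takes every positive value between $0$ and its first pole in $(0,\infty]$. This is the obstruction of [5].

*b) Gaussian games:*

**Definition 2.** Let $n\ge3$ be odd and fix $x^*\in\operatorname{Int}(\Delta_n)$. The *Gaussian game with equilibrium $x^*$* is $\mathcal G(x)=F(x-x^*)$, where the $F_{jl}$ are independent centered normal variables of variance $1/(x_j^*x_l^*)$. We write $P_{n,m}$ for the probability that some filter of order at most $m$ stabilizes $x^*$, and $P_{n,\infty}$ for the probability that some filter of any order does. The filter may depend on $F$.

On $\Delta_n$ this is the matrix game with matrix $F(I_n-x^*\mathbf 1_n^\top)$. Let $\Lambda=\operatorname{diag}(\sqrt{x^*})$, and let the columns of $W$ be an orthonormal basis of $(\sqrt{x^*})^\perp$. Then $Q^*=\Lambda WW^\top\Lambda$ and $NN^\top\Lambda W=\Lambda W$. It follows that $J$ has the same characteristic polynomial as $W^\top\Lambda F\Lambda W$. This is a $d\times d$ matrix of independent standard normals, that is, a real Ginibre matrix. Note that $d$ is even.

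*c) Three known results:*

**(F1)** *Landau's theorem* (a consequence of Schottky's theorem [15, Ch. XII]). If $H$ is holomorphic in the unit disc, omits $0$ and $1$, and $|H(0)|\le5$, then $|H'(0)|\le C$.

**(F2)** *Hermite functions* [16]. Put
$$\psi_j(w)=(2\pi)^{-1/4}(j!)^{-1/2}w^je^{-w^2/2},\qquad\Pi_k=\operatorname{span}_{\mathbb R}\{\psi_0,\dots,\psi_{k-1}\}.$$
Then $\psi_j'=\sqrt j\,\psi_{j-1}-\sqrt{j+1}\,\psi_{j+1}$. Up to phases, the functions $e^{\xi^2/4}\hat\psi_j(\xi)$ are the Hermite functions. Thus the $\psi_j$ are orthonormal for
$$\langle f,h\rangle=\int e^{\xi^2/2}\,\overline{\hat f}\,\hat h\,d\xi ,$$
and we write $\|f\|$ for this norm. The density $\rho_d=e^{\xi^2/2}\sum_{j<d}|\hat\psi_j|^2$ satisfies $\rho_d\le C\sqrt d$ by Mehler's formula, and $\rho_d(\xi)/\sqrt d\to1/\pi$ for each fixed $\xi$.

**(F3)** *Real Ginibre eigenvalues* [17], [18]. On the event that no eigenvalue is real, the eigenvalues $u_j\pm\mathrm iv_j$, $v_j>0$, have density proportional to the modulus of their Vandermonde determinant times $\prod_je^{v_j^2-u_j^2}\operatorname{erfc}(\sqrt2v_j)$. For a Borel set $\Omega\subset\mathbb C$ invariant under conjugation, define the alternating form
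$$\mathcal S_\Omega(f,h)=\frac12\iint_{(\Omega\cap\mathbb R)^2}\operatorname{sgn}(t-u)f(u)h(t)\,du\,dt+2\int_{\Omega\cap\{v>0\}}\operatorname{erfc}(\sqrt2v)\operatorname{Im}(\bar fh)\,du\,dv .$$
For even $d$,
$$\mathcal P(\Omega):=\Pr\{\operatorname{spec}J\subset\Omega\}=\frac{\operatorname{Pf}(\mathcal S_\Omega|_{\Pi_d})}{\operatorname{Pf}(\mathcal S_{\mathbb C}|_{\Pi_d})}.\tag{3}$$

## III. Filter Order Forced by Eigenvalues Near the Positive Axis

This section is deterministic. We first construct filters for which the image in (2) is thin, and then show that thinness costs order.

**Lemma 1.** For every $m\ge1$ and $\theta>0$ there is a strictly passive filter of order $m$ that stabilizes every interior equilibrium for which $J$ has no eigenvalue in
$$\{u\ge0,\ |v|\le5\theta\}\cup\{u\ge m\theta/2\}.\tag{4}$$
In particular, some filter stabilizes $x^*$ if and only if $\operatorname{spec}J\cap[0,\infty)=\emptyset$.

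*Proof.* Let
$$\phi_0(s)=\theta\Big(2^{-m}s+\sum_{j=1}^m\frac{s}{s+2^j}\Big).$$
For $\operatorname{Re}s\ge0$, each term has nonnegative real part, and $|\operatorname{Im}\frac s{s+2^j}|\le\min(|s|2^{-j},2^j/|s|)$. These minima sum to at most $4$, so $|\operatorname{Im}\phi_0|\le5\theta$ when $|s|\le2^m$. When $|s|\ge2^m$, each fraction has real part at least $1/2$. Thus $\phi_0$ maps the closed right half-plane into (4).

The poles of $\phi_0$ divide $\mathbb R$ into $m+1$ intervals. On each of them $\phi_0$ increases from $-\infty$ to $\infty$ with positive derivative. Its zeros are therefore $0$ and $m$ negative numbers. Putting $\phi(s)=\phi_0(s/\phi_0'(0))$ gives $1/\phi=1/s+\sum_{j=1}^mc_j/(s+a_j)$ with $a_j,c_j>0$. The sum is the required filter, by (2).

A spectrum that avoids $[0,\infty)$ avoids (4) once $\theta$ is small and then $m$ is large. The converse was noted after (2). ∎

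For $r>0$ and $l=1,2,\dots$, let $B_l(r)$ be the closed disc of radius $r$ centered at $(4l+2\mathrm i)r$. Call it *occupied* if it contains an eigenvalue of $J$.

**Theorem 1.** Suppose that a filter of order at most $m$, where $m\ge1$, stabilizes $x^*$ with stiffness $\kappa$. For every $r>0$, the number $K$ of occupied discs $B_l(r)$ satisfies
$$K\le C\min\{m,\ \log(2m\kappa)\}.$$

*Proof.* *Step 1: $\phi$ moves slowly past an occupied disc.* Let $\mu\in B_l(r)$ be an eigenvalue, and put $I_l=[(4l-1)r,(4l+1)r]$. Suppose $s>0$ and $u=\phi(s)\in I_l$. Then
$$r\le\operatorname{Im}\mu\le3r,\qquad|\mu-u|\le4r,\qquad\tfrac35u\le|\mu|\le\tfrac73u .$$
The function $H=(G-1/\mu)/(1/\bar\mu-1/\mu)$ is holomorphic in the open right half-plane. By (2) it omits $0$ and $1$. Also
$$|H(s)|=\frac{|\mu-u|\,|\mu|}{2u\operatorname{Im}\mu}\le5.\tag{5}$$
Applying (F1) to $y\mapsto H(s\frac{1+y}{1-y})$ gives $s|H'(s)|\le C$. Since $|\phi'(s)|=2u^2|H'(s)|\operatorname{Im}\mu/|\mu|^2$,
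$$s|\phi'(s)|\le Cr\quad\text{whenever }s>0,\ \phi(s)\in I_l\text{ and }B_l(r)\text{ is occupied}.\tag{6}$$

*Step 2: low degree limits slow motion.* Let $\chi(s)=s\phi'(s)$. We claim that for every $\varrho>0$,
$$\int_{\{s>0:\ |\chi(s)|\le\varrho\}}|\phi'(s)|\,ds\le41m\varrho.\tag{7}$$
The function $\chi$ is nonconstant and rational of degree at most $2m+1$. It has at most $4m$ nonzero finite zeros and poles $\alpha_j$, counted with multiplicity. Put
$$\omega(s)=\sum_j\min(s/|\alpha_j|,\ |\alpha_j|/s).$$
Since $\int_0^\infty\omega\,ds/s\le8m$, the set $\{\omega>1/4\}$ contributes at most $32m\varrho$ to (7).

Suppose $\omega(s_0)\le1/4$. On the circle $|s|=s_0$ we can write
$$\chi(s)=A\,s^q\prod_j(1-\epsilon_j(s))^{\pm1},$$
where $A\ne0$, $q\in\mathbb Z$, each $\epsilon_j$ is $s/\alpha_j$ or $\alpha_j/s$, and $\sum|\epsilon_j|\le1/4$. The product has positive real part. On the other hand, $\chi$ has mean zero on the circle, because $\mathrm i\chi$ is the angular derivative of $\phi$. Hence $q\ne0$, and at $s_0$,
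$$|s\chi'/\chi|\ge1-\sum_j\frac{|\epsilon_j|}{1-|\epsilon_j|}\ge\frac23 .$$
Thus $|\phi'|\le\frac32|\chi'|$ on $\{\omega\le1/4\}$. Since $\chi$ takes each value at most $3m$ times, this set contributes at most $\frac32\cdot2\varrho\cdot3m$. This proves (7).

The intervals $I_l$ are disjoint, have length $2r$, and lie in $\phi((0,\infty))$. So (6) and (7) give $2rK\le Cmr$.

*Step 3: stiffness.* Let the roots of (1) have moduli in $[a,b]$, with $b/a=\kappa$. Let $t_l$ be the least $s>0$ with $\phi(s)=4lr$. For an eigenvalue $\mu\in B_l(r)$,
$$f:=\frac{\phi-\mu}{\phi-\bar\mu}=\prod_j\frac{s-\beta_j}{s-\bar\beta_j},$$
where the $\beta_j$ are at most $m+1$ roots of (1). For $s>0$ we have $|f|=1$ and $|s-\beta_j|^2\ge s^2+|\beta_j|^2$. Therefore $|f'(s)|\le2(m+1)\min(1/a,b/s^2)$.

By direct calculation and (5),
$$|f(t_l)-f(0)|=\frac1{|H(t_l)|}\ge\frac15,\qquad|f(t_l)-f(\infty)|=\frac{2\operatorname{Im}\mu}{|4lr-\mu|}\ge\frac23 .$$
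Integrating the bound on $f'$ gives $a/(10(m+1))\le t_l\le3(m+1)b$ for every occupied $l$. Between the first and last of these times, $\phi$ crosses $K-2$ intervals on which (6) applies. Hence $2r(K-2)\le Cr\log(30(m+1)^2\kappa)$. ∎

**Example 1.** Let $n=2k+1$, $x^*=\mathbf 1_n/n$ and
$$\mathcal G(x)=nN\operatorname{blkdiag}_{l=1}^{k}\begin{bmatrix}4l&-2\\2&4l\end{bmatrix}N^\top x .$$
The eigenvalues of $J$ are $4l\pm2\mathrm i$, so the obstruction of [5] is absent. Theorem 1 with $r=1$ forces order at least $ck$. Lemma 1 with $\theta=1/3$ shows that order $25k$ suffices. The order bound in Theorem 1 is thus sharp up to its constant.

## IV. Probability of Stabilization with Unrestricted Order

By Lemma 1, $P_{n,\infty}=\mathcal P(\mathbb C\setminus[0,\infty))$. We first put (3) in a form suited to estimates. For $r\ge0$, define
$$b_r(\xi)=e^{-\xi^2/2}\,\mathbb E(\cosh\xi Z-\cosh2r\xi)_+\in[0,1],\qquad\text{so that }b_0=1-e^{-\xi^2/2}.$$
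For $f,h\in\bigcup_k\Pi_k$, Plancherel's theorem on the line $\operatorname{Im}w=v$ gives
$$\int\operatorname{Im}(\overline{f'}h)\,du=\int\xi\sinh(2v\xi)\,\overline{\hat f}\hat h\,d\xi .$$
Integrating this against $2\operatorname{erfc}(\sqrt2v)=2\Pr\{|Z|>2v\}$ proves the first identity below. The second is immediate, and the third is their sum at $r=0$:
$$\mathcal S_{\{|v|>r\}}(f',h)=\int b_r\,e^{\xi^2/2}\overline{\hat f}\hat h,\qquad\mathcal S_{\mathbb R}(f',h)=\int_{\mathbb R}fh,\qquad\mathcal S_{\mathbb C}(f',h)=\langle f,h\rangle.\tag{8}$$
The last identity is a form of the tridiagonal inversion formula of Sommers and Wieczorek [19].

For every orthonormal family $(f_j)$ in $\Pi_d$,
$$\log\det\Big[\int b_r\,e^{\xi^2/2}\overline{\hat f_j}\hat f_l\Big]\ge\int\rho_d\log b_r .\tag{9}$$
To see this, rotate the family so that the matrix is diagonal. Then apply Jensen's inequality to each probability density $e^{\xi^2/2}|\hat f_j|^2$. These densities sum to at most $\rho_d$, and $\log b_r\le0$.

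**Lemma 2.** Let $d$ be even and $M=[\mathcal S_\Omega(\psi_j',\psi_l)]_{0\le j,l<d}$. There are matrices $M_1,M_2$, each differing from $M$ by rank at most one, such that
$$\det M_1=\mathcal P(\Omega)^2,\qquad\det M_1\det M_2=(\det M)^2 .$$
All three matrices have norm at most $Cd^2$.

*Proof.* The functions $\psi_0',\dots,\psi_{d-1}'$ are a basis of $U=\{f\in\Pi_{d+1}:\int_{\mathbb R}f=0\}$. Since $d$ is even, $\psi_d\notin U$. By (8), $\mathcal S_{\mathbb C}(U,\psi_d)=0$, so $\psi_d$ is a null vector of $\mathcal S_{\mathbb C}$ on $\Pi_{d+1}$.

Let $f_j\in\Pi_d$ be $\psi_j'$ with its $\psi_d$ component deleted; this changes only $j=d-1$. Let $h_l=\psi_l-(\int\psi_l/\int\psi_d)\psi_d\in U$. Put
$$M_1=[\mathcal S_\Omega(f_j,\psi_l)],\qquad M_2=[\mathcal S_\Omega(\psi_j',h_l)].$$
The rank claims are clear, and all three matrices equal $I$ when $\Omega=\mathbb C$. In particular $(f_j)$ is a basis of $\Pi_d$ and $(h_l)$ is a basis of $U$. Squaring (3) gives $\det M_1=\mathcal P(\Omega)^2$.

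The space $\Pi_{d+1}$ has odd dimension, so $\mathcal S_\Omega$ factors through a $d$-dimensional quotient. In a basis of that quotient, let $D$ be the determinant of the form. Let $D_U,D_V$ be the determinants of the images of $(\psi_j')$ and $(\psi_j)$. Then $\det M=DD_UD_V$, while $\det M_1$ and $\det M_2$ equal $DD_V^2$ and $DD_U^2$ up to factors independent of $\Omega$. The case $\Omega=\mathbb C$ shows that these factors have product one.

For the norms, Stirling's formula gives $\int_{\mathbb R}|\psi_j|=\Theta((j+1)^{-1/4})$. Moreover,
$$\operatorname{erfc}(\sqrt2|v|)\le e^{-2v^2},\qquad\int_{\mathbb C}e^{-2v^2}|h|^2\,du\,dv=\sqrt{\pi/2}\,\|h\|^2,\tag{10}$$
the latter by orthogonality of the monomials for the weight $e^{-|w|^2}$. Hence $|\mathcal S_\Omega(\psi_j,\psi_l)|\le C$, and all three matrices have entries at most $Cd^{3/4}$ in modulus. ∎

**Theorem 2.** For the games of Definition 2, as $n\to\infty$ through odd integers,
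$$P_{n,\infty}=\exp\big(-(\gamma+o(1))\sqrt n\big),\qquad\gamma=\frac{\zeta(3/2)}{\sqrt{8\pi}}.$$

*Proof.* Take $\Omega=\mathbb C\setminus[0,\infty)$. For $t<0$,
$$\tfrac12\int_{-\infty}^0\operatorname{sgn}(t-u)f'(u)\,du=f(t)-\tfrac12f(0).$$
Together with (8), this gives
$$M=I-K_+-\tfrac12e\beta^\top,\qquad K_\pm=\Big[\int_{\mathbb R_\pm}\psi_j\psi_l\Big],\quad e_j=\psi_j(0),\quad\beta_l=\int_{\mathbb R_-}\psi_l .$$
The matrices $K_\pm$ are positive semidefinite and are conjugate by $\operatorname{diag}((-1)^j)$. Since $\int_{\mathbb R}f^2<\|f\|^2$ for $f\neq0$, we have $K_++K_-\prec I$.

*Upper bound.* Let $\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of $K_+$. Each $M_i$ differs from $I-K_+$ by rank at most two. Weyl's singular value inequalities give, for every fixed $L$,
$$|\det M_i|\le Cd^4\prod_{j\ge3}(1-\tau_j)\le Cd^4\exp\Big(-\sum_{l=1}^L\frac{\operatorname{tr}K_+^l-2}{l}\Big).$$
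Here $\operatorname{tr}K_+^l$ is the integral over $\mathbb R_+^l$ of $k(u_1,u_2)\cdots k(u_l,u_1)$, where
$$k(u,t)=\sum_{j<d}\psi_j(u)\psi_j(t)=\frac{e^{-(u-t)^2/2}}{\sqrt{2\pi}}\Pr\{\mathrm{Poisson}(ut)<d\}\ge0 .$$
Substitute $u_1=y\sqrt d$ with $0<y<1$, and $u_j=u_1+y_j$ for $j\geq 2$. The Poisson factors tend to one. Fatou's lemma then gives $\liminf d^{-1/2}\operatorname{tr}K_+^l\ge(2\pi l)^{-1/2}$. Since $\sum_ll^{-1}(2\pi l)^{-1/2}=2\gamma$,
$$|\det M_i|\le e^{-(2\gamma+o(1))\sqrt d},\qquad i=1,2.\tag{11}$$

*Lower bound.* Put $\eta_j=\int_{\mathbb R}\psi_j$. Then
$$\sum_{j<d}\eta_j\psi_j(u)=e^{-u^2/2}\sum_{j<d/2}\frac{(u^2/2)^j}{j!}\le1,$$
with equality at $u=0$. Since $\psi_l\ge0$ on $\mathbb R_+$, it follows that $\beta\le(I-K_+)\eta$ entrywise. The vector $e$ and the matrix $(I-K_+)^{-1}=\sum_{l\ge 0}K_+^l$ have nonnegative entries. Thus $e^\top(I-K_+)^{-1}\beta\le e^\top\eta=1$, and the matrix determinant lemma gives
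$$\det M\ge\tfrac12\det(I-K_+).$$
Next,
$$\det(I-K_+-K_-)=\det(I-K_+)\det\big(I-K_-^{1/2}(I-K_+)^{-1}K_-^{1/2}\big)\le\det(I-K_+)^2 .$$
By (9) with $r=0$, (F2) and dominated convergence,
$$\log\det(I-K_+-K_-)\ge\int\rho_d\log(1-e^{-\xi^2/2})\,d\xi=-(4\gamma+o(1))\sqrt d,$$
where we used $\int\log(1-e^{-\xi^2/2})\,d\xi=-\sqrt{2\pi}\,\zeta(3/2)$.

Therefore $\det M_1\det M_2=(\det M)^2\ge e^{-(4\gamma+o(1))\sqrt d}$. Combined with (11), this forces $\mathcal P(\Omega)^2=\det M_1=e^{-(2\gamma+o(1))\sqrt d}$. ∎

## V. Probability of Stabilization with Bounded Order

The spectrum of $J$ fills a disc of radius about $\sqrt d$. By Section III, a filter of order $m$ needs about $m$ empty discs of radius about $\sqrt d/m$, and an empty strip of that width is enough. We estimate both probabilities.

**Lemma 3.** Let $d$ be even and $r>0$. With probability at least $\frac12\exp(-C\sqrt d\,(1+r)^3)$, every eigenvalue of $J$ satisfies $|v|>r$ and $|u|<4\sqrt d$.

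*Proof.* We may assume $r\ge1$. Let $\Omega=\{|v|>r\}$. The symmetry $w\mapsto-\bar w$ shows that $\mathcal S_\Omega$ vanishes on pairs of functions of equal parity. The odd functions in $\Pi_d$ are exactly the derivatives of the even ones. Hence (3), (8) and (9) give
$$\mathcal P(\Omega)=\det[\mathcal S_\Omega(\psi_{2j}',\psi_{2l})]_{j,l<d/2}\ge\exp\Big(C\sqrt d\int\log b_r\Big).$$
For $|\xi|\le8r$, restricting to the event $Z\ge2r+1$ gives $b_r\ge\xi^2e^{-Cr^2}$. For $|\xi|>8r$,
$$b_r\ge1-e^{-\xi^2/2}\cosh2r\xi\ge1-e^{-\xi^2/4}.$$
Thus $\int\log b_r\ge-Cr^3$.

Now condition on $\operatorname{spec}J\subset\Omega$, and label the conjugate pairs at random. Given all other coordinates, (F3) shows that $u_1$ has density proportional to $|q(u)|^2e^{-u^2}$ for a polynomial $q$ of degree $d-2$. By the Hermite recurrence, multiplication by $u$ has norm at most $\sqrt{4d}$ on polynomials of degree less than $2d$ in $L^2(e^{-u^2}du)$. So $\mathbb Eu_1^{2d}\le(4d)^d$, and $|u_1|\ge4\sqrt d$ has conditional probability at most $4^{-d}$. A union bound finishes the proof. ∎

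**Lemma 4.** There is an absolute constant $r_0$ with the following property. Let $d$ be even, $k\ge1$, $r\ge r_0$ and $24kr\le\sqrt d$. The probability that at most $k$ of the discs $B_1(r),\dots,B_{2k}(r)$ are occupied is at most $d^3e^{-ckr^4}$.

*Proof.* There are at most $4^k$ ways to choose $k$ empty discs, and this factor is absorbed when $r_0$ is large. So fix the union $\mathcal B$ of $k$ of the discs, and let $\Omega=\mathbb C\setminus(\mathcal B\cup\bar{\mathcal B})$, where the bar denotes conjugation. The set $\mathcal B$ lies in $\{|w|\le\sqrt d/2\}$.

Identify the complexification of $\Pi_d$ with $\mathbb C^d$ through the basis $(\psi_j)$. The matrix $M$ of Lemma 2 represents the sesquilinear form
$$(f,h)\mapsto\int_{\mathbb R}\bar fh-\mathrm i\int_\Omega\operatorname{sgn}(v)\operatorname{erfc}(\sqrt2|v|)\,\overline{f'}h\,du\,dv.\tag{12}$$
We show that $M$ has no large expansion and many strongly contracted directions.

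*Expansion.* The kernel $\sum_{j\ge0}\psi_j(w)\overline{\psi_j(\alpha)}=(2\pi)^{-1/2}e^{-(w-\bar\alpha)^2/2}$ gives
$$\sum_j|\psi_j(w)|^2\le e^{2v^2},\qquad\sum_j|\psi_j'(w)|^2\le(1+4v^2)e^{2v^2}.$$
By (8) and (12), $M-I$ is an integral of rank-one matrices over $\mathcal B\cup\bar{\mathcal B}$. Each has norm at most $Cr$ by (10). Hence $\|M-I\|_*\le Ckr^3$. Since $s_{j+1}(M_1)\le1+s_j(M-I)$,
$$\prod_j\max(1,s_j(M_1))\le Cd^2e^{Ckr^3}.\tag{13}$$

*Contraction.* Let $\alpha_1,\dots,\alpha_q$ be the points of $4\mathbb Z+4\mathrm i\mathbb Z$ within distance $r/2$ of the centers of the chosen discs. Then $ckr^2\le q\le d$. For such a point $\alpha$, put
$$E_\alpha(w)=(2\pi)^{-1/4}e^{-(\operatorname{Im}\alpha)^2}e^{-(w-\bar\alpha)^2/2}.$$
Direct calculation gives
$$|\langle E_\alpha,E_{\alpha'}\rangle|=e^{-|\alpha-\alpha'|^2/2},\qquad e^{-v^2}|E_\alpha(w)|\le e^{-|w-\alpha|^2/2},\qquad|E_\alpha'|\le(|w-\alpha|+6r)|E_\alpha|.$$
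The squared moduli of the coefficients of $E_\alpha$ in the basis $(\psi_j)$ are the Poisson weights of mean $|\alpha|^2\le d/4$. Let $f_\alpha$ be the truncation of $E_\alpha$ to $j<d$. The Poisson tail bound and the recurrence in (F2) give
$$\|E_\alpha-f_\alpha\|+\|E_\alpha'-f_\alpha'\|\le Ce^{-cd}.$$
Note that $d\ge r^2\ge r_0^2$. For large $r_0$, the Gram matrix of the $f_{\alpha_j}$ is therefore at least $\frac12I$, by diagonal dominance.

Each $\alpha_j$ is at distance at least $r/2$ from $\mathbb C\setminus\mathcal B$, which contains $\mathbb R$. Using (10) for the truncation error,
$$\int_{\mathbb R}|f_\alpha|^2+\int_{\mathbb C\setminus\mathcal B}e^{-2v^2}|f_\alpha'|^2\,du\,dv\le Ce^{-cr^2}.$$
The Cauchy–Schwarz inequality in (12), with (10), now gives $\|M^\top f_{\alpha_j}\|\le\epsilon:=Ce^{-cr^2}$.

*The determinant.* Since $M_1-M$ has rank at most one, expanding the wedge product gives
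$$\|M_1^\top f_{\alpha_1}\wedge\dots\wedge M_1^\top f_{\alpha_q}\|\le\epsilon^q+Cqd^2\epsilon^{q-1},$$
whereas $\|f_{\alpha_1}\wedge\dots\wedge f_{\alpha_q}\|\ge2^{-q/2}$. The ratio of these two norms is at least the product of the $q$ smallest singular values of $M_1$. With (13),
$$\mathcal P(\Omega)^2=\det M_1\le Cd^5\,2^{q/2}\epsilon^{q-1}e^{Ckr^3}.$$
Since $q\ge ckr^2$, this is at most $d^6e^{-ckr^4}$ when $r_0$ is large. ∎

**Theorem 3.** There are absolute constants $c,C,n_0$ such that, for the games of Definition 2, every odd $n\ge n_0$ and every $m\ge1$,
$$\exp\Big(-C\Big(\frac{n^2}{m^3}+\sqrt n\Big)\Big)\le P_{n,m}\le\exp\Big(-c\Big(\frac{n^2}{m^3}+\sqrt n\Big)\Big).$$
The lower bound is achieved by a single strictly passive filter that depends only on $n$ and $m$.

*Proof.* For the lower bound, take the filter of Lemma 1 with $\theta=8\sqrt d/m$. It stabilizes $x^*$ on the event of Lemma 3 with $r=40\sqrt d/m$, and $\sqrt d(1+r)^3\le C(\sqrt d+d^2/m^3)$.

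For the upper bound, Theorem 1 provides an absolute integer $C_0$ such that stabilization at order at most $m$ leaves at most $k=C_0m$ occupied discs, at every radius. Set $r=\sqrt d/(24k)$.

If $r\ge r_0$, Lemma 4 gives $P_{n,m}\le d^3e^{-ckr^4}$. Here $kr^4=d^2/(24^4k^3)$, and also $kr^4\ge kr=\sqrt d/24$. The claim follows for large $n$.

If $r<r_0$, then $d^2/m^3\le C\sqrt d$. The claim follows from $P_{n,m}\le P_{n,\infty}$ and Theorem 2. ∎

**Corollary 1.** Let $n$ be odd and sufficiently large. Condition the game of Definition 2 on being stabilized by some filter. With conditional probability at least $1-e^{-c\sqrt n}$, every stabilizing filter has order $m$ and stiffness $\kappa$ satisfying
$$m\ge c\sqrt n,\qquad m\kappa\ge e^{c\sqrt n}.$$

*Proof.* Fix a large absolute constant $r$ and let $k=\lfloor\sqrt d/(24r)\rfloor$. The bound in Lemma 4 is then at most $e^{-2\gamma\sqrt d}$ for large $d$. Divide it by $P_{n,\infty}$ and use Theorem 2. With the stated conditional probability, more than $k$ discs are occupied. The zero filter then fails, and Theorem 1 applies to every other stabilizing filter. ∎

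**Remark 1.** The order bound in Theorem 1 uses only the absence of closed-loop poles in the open right half-plane. Likewise, a positive eigenvalue of $J$ forces such a pole, and $J$ is almost surely nonsingular. Hence the upper bounds in Theorems 2 and 3 remain valid, for outer probability, if Definition 1 is weakened to Lyapunov stability of the reduced nonlinear dynamics.

## VI. Conclusion

In Gaussian games with a prescribed interior equilibrium and odd $n$, the eigenvalue condition of [5] excludes all but a fraction $e^{-(\gamma+o(1))\sqrt n}$ of the games. Limiting the filter to $m$ states changes the exponent to $\Theta(n^2/m^3+\sqrt n)$. Neither dropping passivity nor tuning the filter to the game improves this exponent by more than a constant factor. Most of the games that can be stabilized at all need $\Omega(\sqrt n)$ states per strategy. With polynomially many states, their closed-loop time scales are spread by a factor $e^{\Omega(\sqrt n)}$.

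The probabilistic proofs rely on the Pfaffian formula in even dimension and on the variances in Definition 2. They do not cover even $n$, or nonuniform equilibria of games with identically distributed entries. We expect the same exponents in both cases but have not proved this.

## References

[1] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

[2] G. Arslan and J. S. Shamma, "Anticipatory learning in general evolutionary games," in *Proc. IEEE Conf. Decision and Control*, 2006.

[3] S. A. Toonsi and J. S. Shamma, "Higher-order uncoupled learning dynamics and Nash equilibrium," arXiv:2506.10874, 2025.

[4] H. Abdelraouf, V. Gupta, and J. S. Shamma, "Convergence of payoff-based higher-order replicator dynamics in contractive games," arXiv:2603.18219, 2026.

[5] H. Abdelraouf, V. Gupta, and J. S. Shamma, "Stabilization limits of payoff-based higher-order replicator dynamics," arXiv:2608.15308, 2026.

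[6] R. M. May, "Will a large complex system be stable?" *Nature*, vol. 238, 1972.

[7] Z. Song, M. H. Duong, and T. A. Han, "Equilibrium statistics and stability in random two-population and three-population evolutionary games," arXiv:2611.23223, 2026.

[8] G. Ben Arous and O. Zeitouni, "Large deviations from the circular law," *ESAIM Probab. Statist.*, vol. 2, 1998.

[9] E. Kanzieper, M. Poplavskyi, C. Timm, R. Tribe, and O. Zaboronski, "What is the probability that a large random matrix has no real eigenvalues?" *Ann. Appl. Probab.*, vol. 26, 2016.

[10] P. J. Forrester, "Diffusion processes and the asymptotic bulk gap probability for the real Ginibre ensemble," *J. Phys. A*, vol. 48, 2015.

[11] W. FitzGerald, R. Tribe, and O. Zaboronski, "Sharp asymptotics for Fredholm Pfaffians related to interacting particle systems and random matrices," *Electron. J. Probab.*, vol. 25, 2020.

[12] V. Blondel, *Simultaneous Stabilization of Linear Systems*. Springer, 1994.

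[13] A. Oustaloup, F. Levron, B. Mathieu, and F. M. Nanot, "Frequency-band complex noninteger differentiator: Characterization and synthesis," *IEEE Trans. Circuits Syst. I*, vol. 47, 2000.

[14] P. J. Forrester, "Some statistical properties of the eigenvalues of complex random matrices," *Phys. Lett. A*, vol. 169, 1992.

[15] J. B. Conway, *Functions of One Complex Variable I*, 2nd ed. Springer, 1978.

[16] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[17] A. Edelman, "The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law," *J. Multivariate Anal.*, vol. 60, 1997.

[18] C. D. Sinclair, "Averages over Ginibre's ensemble of random real matrices," *Int. Math. Res. Not.*, 2007.

[19] H.-J. Sommers and W. Wieczorek, "General eigenvalue correlations for the real Ginibre ensemble," *J. Phys. A*, vol. 41, 2008.
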